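# A short proof of the Peña–Vera–Zuluaga certificate of non-negativity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A certificate of non-negativity replaces an inequality over a complicated domain by an expression whose sign can be read off. Let $S$ be a closed subset of a closed convex pointed cone, and let $h$ be a polynomial of degree at most $d$ that is non-negative on $S$. Peña, Vera and Zuluaga proved that, under a condition on the zeros of $h$ at infinity, every polynomial of degree at most $d$ that is non-negative on $S\cap h^{-1}(0)$ is a limit of polynomials $r+hq$, where $r$ is non-negative on $S$ and both summands have degree at most $d$. We give a self-contained proof under the same hypotheses. It writes down the certificate up to one scalar, and obtains that scalar from the Bolzano–Weierstrass theorem. It needs no reduction to the compact case, and no interiors or duals of cones of polynomials.

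## 1 Introduction

Many methods in polynomial optimization rest on reducing non-negativity over one set to non-negativity over a simpler one. For an equality constraint $h(x)=0$ on a set $S$, the natural reduction is to add a multiple of $h$. When $S$ is compact and $h\ge 0$ on $S$, this succeeds up to closure and without raising the degree [9]. Peña, Vera and Zuluaga [10, Theorem 3] extended the result to closed subsets of a closed convex pointed cone, under a condition on the zeros of $h$ at infinity.

Their proof maps $S$ into a compact subset of $\mathbb R^{n+1}$. It transfers the cone of non-negative polynomials and its interior to that set [10, Lemma 14], and it translates the condition at infinity [10, Lemma 15]. It then invokes the compact theorem of [9] and pulls the certificate back. A later version [11] derives the theorem from a more general description of the closure, again by way of homogenization.

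We give a direct proof. For a suitable affine function $\ell$, any admissible $p$ and any $\varepsilon>0$, we show that

$$p+\varepsilon\,\ell^{d}+k\,h\,\ell^{\,d-\deg h}$$

is non-negative on $S$ for some integer $k$. Otherwise, the points where it is negative would accumulate at a zero of $h$, finite or at infinity, and the hypotheses exclude both possibilities. This one argument replaces the compact theorem, both transfer lemmas, the passage to interiors and the pull-back. The compact theorem becomes a special case, after placing a compact set inside the orthant by a translation.

The ingredients have precedents. Adding a large multiple of a constraint is the classical penalty device behind the lemmas of Finsler [3] and Debreu [2]. In polynomial optimization it appears in Lagrangian-conic relaxations [1] and, with explicit constants on compact semialgebraic sets, in [4, Theorem 2]. Lasserre [7] combines it with a small perturbation of high degree, and perturbations by $\varepsilon(1+\|x\|^2)^d$ are used in [8]. Scaling by $1/\ell$ and padding degrees by powers of $\ell$ both come from [10, Section 6.1 and Remark 11]. The closest argument in form that we know is that of Kuryatnikova, Vera and Zuluaga [6, Proposition 1], who describe the interior of the cone of non-negative polynomials by following a sequence of violating points to infinity. A related certificate over the orthant is due to Kuryatnikova [5], as quoted in [6, Proposition 2]. Our contribution is the observation that the penalty argument, run on $S$ itself, proves the whole theorem.

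Section 2 motivates and states the theorem. Section 3 records two elementary facts about behavior at infinity. Section 4 contains the proofs, and Section 5 shows that the cone hypothesis cannot be dropped.

## 2 An explicit certificate of non-negativity

Write $\mathbb R_d[x]$ for the finite-dimensional space of real polynomials of degree at most $d$ in $x=(x_1,\dots,x_n)$, and $\mathcal P_d(T)$ for those that are non-negative on $T\subseteq\mathbb R^n$. The homogeneous component of degree $j$ of a polynomial $f$ is denoted by $f_j$, and may be zero. For $f\neq0$, put $\tilde f=f_{\deg f}$. The *horizon cone* of $T$ is

$$T^\infty=\{y\in\mathbb R^n:\ t_kx^k\to y\ \text{ for some } x^k\in T \text{ and } t_k\ge0 \text{ with } t_k\downarrow0\}.$$

By passing to a subsequence, one may replace $t_k\downarrow 0$ by $t_k\to0$.

Let $K\subseteq \mathbb R^n$ be a closed convex cone that is *pointed*, meaning $K\cap(-K)=\{0\}$. It is standard (see Lemma 6) that there is an affine function $\ell$ with

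$$\ell(x)\ge 1+\|x\|\qquad\text{for all }x\in K. \tag{1}$$

For $K=\mathbb R^n_+$ one can take $\ell=1+x_1+\dots+x_n$. The following example shows why $\ell$ enters the certificate.

**Example 1.** Let $d=2$, $S=\mathbb R^2_+$, $h=x_2^2$ and $p=-x_1x_2$, so that $p$ vanishes on $S\cap h^{-1}(0)$. For any constants $\varepsilon$ and $k$, the polynomial $p+\varepsilon+kh$ is negative at $(x_1,1)$ when $x_1$ is large. However, if $\varepsilon>0$ and $k\ge 1/(4\varepsilon)$, then on $S$

$$p+\varepsilon(1+x_1+x_2)^2+kh\ \ge\ \varepsilon x_1^2-x_1x_2+kx_2^2\ \ge\ 0 .$$

The next statement is [10, Theorem 3], together with an explicit form of the certificate. We leave aside $h=0$, for which there is no constraint and the assertion is just that $\mathcal P_d(S)$ is closed.

**Theorem 2.** *Let $S$ be a closed subset of a closed convex pointed cone $K\subseteq\mathbb R^n$. Let $h\in\mathcal P_d(S)$ have degree $m$, put $Z=S\cap h^{-1}(0)$, and suppose that*

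$$Z^\infty=S^\infty\cap\tilde h^{-1}(0). \tag{2}$$

*Then*

$$\mathcal P_d(Z)=\operatorname{closure}\big(\mathcal P_d(S)+h\,\mathbb R_{d-m}[x]\big). \tag{3}$$

*More precisely, fix an affine $\ell$ satisfying (1). For every $p\in\mathcal P_d(Z)$ and every $\varepsilon>0$ there is an integer $k\ge1$ such that*

$$p+\varepsilon\,\ell^d+k\,h\,\ell^{\,d-m}\in\mathcal P_d(S). \tag{4}$$

*Proof.* See Section 4.1. □

The same argument identifies the closure when (2) is not assumed.

**Corollary 3.** *Keep the notation and hypotheses of Theorem 2, except for (2). For $p\in\mathbb R_d[x]$ the following are equivalent:*

(a) *$p\in\operatorname{closure}\big(\mathcal P_d(S)+h\,\mathbb R_{d-m}[x]\big)$;*

(b) *$p\ge0$ on $Z$, and $p_d\ge0$ on $S^\infty\cap\tilde h^{-1}(0)$;*

(c) *for every $\varepsilon>0$, (4) holds for some integer $k\ge1$.*

*Proof.* See Section 4.2. □

**Remark 4.** The equivalence of (a) and (b) is [11, Theorem 1], with the leading form of $p$ there read as $p_d$. The distinction matters only when $\deg p<d$.

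## 3 About limits at infinity

Both facts in this section are known, and we prove them to keep the paper self-contained. For the first, compare [10, Proposition 6] and [6, Lemma 3].

**Lemma 5.** *Let $f\in\mathbb R_s[x]$. If $t_k\to t$ in $\mathbb R$ and $t_kx^k\to y$ in $\mathbb R^n$, then $t_k^sf(x^k)$ has a finite limit, which is $f_s(y)$ when $t=0$. In particular, if $f\ge0$ on $T$, then $f_s\ge0$ on $T^\infty$.*

*Proof.* By homogeneity,

$$t_k^sf(x^k)=f_s(t_kx^k)+\sum_{j<s}t_k^{\,s-j}f_j(t_kx^k)\ \longrightarrow\ f_s(y)+\sum_{j<s}t^{\,s-j}f_j(y).$$

For the last assertion, apply this to sequences witnessing $y\in T^\infty$. □

**Lemma 6.** *Every closed convex pointed cone $K\subseteq\mathbb R^n$ admits an affine function $\ell$ satisfying (1).*

*Proof.* If $K=\{0\}$, take $\ell=1$. Otherwise, the convex hull $C$ of the unit vectors of $K$ is compact, and $0\notin C$ because $K$ is pointed. The point $b\neq0$ of least norm in $C$ satisfies $b^{\mathrm T}u\ge\|b\|^2$ for all $u\in C$. Take $\ell(x)=1+b^{\mathrm T}x/\|b\|^2$. □

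## 4 Proofs of Theorem 2 and Corollary 3

### 4.1 Proof of Theorem 2

Every element of $\mathcal P_d(S)+h\,\mathbb R_{d-m}[x]$ is non-negative on $Z$, and so is every limit of such elements. Conversely, (4) puts $p+\varepsilon\ell^d$ in $\mathcal P_d(S)+h\,\mathbb R_{d-m}[x]$, and letting $\varepsilon\to0$ puts $p$ in the closure. So it suffices to prove (4).

Fix $p\in\mathcal P_d(Z)$ and $\varepsilon>0$. Suppose that for every $k\ge1$ the polynomial in (4) is negative at some $x^k\in S$. Put $t_k=1/\ell(x^k)$ and multiply that inequality by $t_k^d$ to get

$$t_k^d\,p(x^k)+k\,t_k^m\,h(x^k)<-\varepsilon. \tag{5}$$

By (1), $0<t_k\le1$ and $\|t_kx^k\|\le1$. Let $k\to\infty$ along a subsequence on which $t_k\to t$ and $t_kx^k\to y$. By Lemma 5, the limits

$$\alpha=\lim t_k^d\,p(x^k),\qquad \beta=\lim t_k^m\,h(x^k)$$

exist and are finite. Since $h\ge0$ on $S$, we have $\beta\ge0$ and, by (5), $\alpha\le-\varepsilon$. Dividing (5) by $k$ gives $\beta\le0$. Thus $\alpha<0$ and $\beta=0$.

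* If $t>0$, then $x^k\to z:=y/t$, and $z\in S$ because $S$ is closed. As $t^mh(z)=\beta=0$, we have $z\in Z$. Hence $\alpha=t^dp(z)\ge0$.
* If $t=0$, then $y\in S^\infty$ and, by Lemma 5, $\tilde h(y)=\beta=0$. By (2), $y\in Z^\infty$. Hence $\alpha=p_d(y)\ge0$, again by Lemma 5.

Both cases contradict $\alpha<0$. □

### 4.2 Proof of Corollary 3

The two cases above need only that $p\ge0$ on $Z$ and that $p_d\ge0$ on $S^\infty\cap\tilde h^{-1}(0)$. So (b) implies (c). Letting $\varepsilon\to0$ shows that (c) implies (a).

Now let $p=r+hq$ with $r\in\mathcal P_d(S)$ and $q\in\mathbb R_{d-m}[x]$. On $Z$ we have $p=r\ge0$. On $S^\infty\cap\tilde h^{-1}(0)$ we have $p_d=r_d+\tilde h\,q_{d-m}=r_d\ge0$ by Lemma 5. Both inequalities survive limits in $\mathbb R_d[x]$, so (a) implies (b). □

## 5 A counterexample without the cone

The cone $K$ was used only to supply $\ell$, but it cannot simply be omitted. Take $S=\mathbb R^2$, $h=x_1^2+x_2^2$ and $d=3$. Then $h\in\mathcal P_3(S)$, $Z=\{0\}$, and both sides of (2) equal $\{0\}$.

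If $r\in\mathcal P_3(\mathbb R^2)$, then $r_3$ is odd and, by Lemma 5, non-negative, so $r_3=0$. The cubic component of every element of $\mathcal P_3(S)+h\,\mathbb R_1[x]$, and hence of its closure, therefore lies in the span of $x_1h$ and $x_2h$. The polynomial $x_1^3\in\mathcal P_3(Z)$ is not in that span, so (3) fails.
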